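# ON THE STOCHASTIC FISTA BEYOND THE FIRST PASS: A THRESHOLD AT MOMENTUM ONE THIRD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In machine learning, the stochastic FISTA is usually run for several passes over a training sample. This paper studies the resulting test error for smooth Lipschitz convex losses under a bounded convex constraint, with a constant step size and one example per iteration. We show that the projection, the sampling noise and the momentum together make the algorithm overfit. Once the $m$ examples are reused (two passes, or $3m\log m$ draws with replacement), any constant momentum above $1/3$ has worst-case excess risk $\Omega(n^{-1/3})$ after $n$ iterations, for every step size up to the inverse of the smoothness constant. The same holds for the FISTA momentum. With the usual step sizes, the worst-case excess risk does not even tend to zero. The hard constraint sets are high-dimensional polytopes. For constant momentum, sampling with replacement, averaged iterates and $n\le m^{3/2}$, we prove a matching upper bound. In that setting, the optimal rate $m^{-1/2}$ is restored by taking the momentum below $1/3$, by removing the noise or the projection, or by accumulating the momentum outside the projection.

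**Index Terms**— FISTA, Stochastic optimization, Momentum, Generalization

## 1. INTRODUCTION

Many learning tasks take the form

$$\min_{x\in\mathsf X}F(x)+G(x),\qquad F(x)=\mathbb E f(\xi,x),\tag{1}$$

where $\mathsf X$ is a Euclidean space, the losses $f(s,\cdot)$ are smooth and convex, and $G$ is convex. Here $G$ is the indicator of a closed convex set $\mathcal C$, whose proximity operator is the projection $\Pi_{\mathcal C}$. The user holds $m$ independent copies $\xi_1,\dots,\xi_m$ of $\xi$, draws indices $I_1,I_2,\dots$, and iterates from $x_{-1}=x_0$

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\tag{2}$$
$$x_{k+1}=\Pi_{\mathcal C}\big(y_k-\gamma\nabla f(\xi_{I_{k+1}},y_k)\big).\tag{3}$$

The choice $\beta_k\equiv0$ gives the projected stochastic gradient algorithm. The choice $\beta_k=(k-1)/(k-1+r)$ gives the stochastic version of FISTA [2] studied by Salim and Hachem [1]. With a Lyapunov function taken from [3], they obtain the rate $\mathcal O(1/\sqrt n)$ for $\gamma\propto n^{-3/2}$ when every example is fresh. They recommend the momentum for empirical risk minimization, because it speeds up the first iterations and accuracy beyond the statistical error is useless.

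On a finite sample drawn with replacement, that analysis controls the training error. Without momentum, the test error follows by algorithmic stability [4, 5], since a projected gradient step on a smooth convex loss is nonexpansive. One may expect the same with a constant momentum $\beta$ and a small step size. Indeed, without constraints, such a momentum is known to act like a change of step size to $\eta=\gamma/(1-\beta)$ [6].

We show that this expectation is wrong under a constraint. Consider a fixed $\beta\in(1/3,1)$, averaged iterates, and $3m\log m\le n\le m^{3/2}$ draws with replacement. Then the worst-case excess risk is of exact order

$$\min\Big\{1,\ \frac1{\eta n}+\eta^2n\Big\}.\tag{4}$$

It is constant for $\gamma=n^{-1/2}$, and of order $n^{-1/3}$ for the best step size. Reaching the statistical error $m^{-1/2}$ in this regime thus takes $\Omega(m^{3/2})$ iterations, whereas $\mathcal O(m\log m)$ are enough when $\beta<1/3$. The lower bound also covers FISTA, and sampling without replacement from the end of the second pass on. With the tuning of [1], one pass is minimax optimal and two passes can give a constant excess risk. The same construction shows that the training error can be constant after one pass.

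The stability of momentum methods is studied in [8, 9, 10]. In particular, Attia and Koren [9] prove that the full-batch Nesterov method is exponentially unstable. Their construction uses the curvature of the loss and a momentum tending to one, and it bounds the sensitivity of the iterates rather than their risk. The effect found here is different. It occurs with constant momentum and vanishing step sizes, where both the full-batch and the unconstrained algorithms generalize optimally. The constant $1/3$ comes from Alvarez and Attouch [7], as a sufficient condition for the convergence of the inertial proximal method for monotone operators. We use their inequality on the stable side of the threshold.

The closest lower bounds concern non smooth losses, without momentum. For such losses, gradient methods are unstable [11], overfit in full batch [12] or in the second pass [13], and underfit in the first pass [14]. We borrow from this line of work the idea of storing the sample in the iterate and steering towards a bad codeword [13, 15, 16]. Its steering relies on discontinuous gradients, which are not available here. In our construction, linear losses and one fixed projection do all the steering.

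## 2. EXCESS RISK

Let $\hat F=\frac1m\sum_if(\xi_i,\cdot)$, and denote by $F_\star$ and $\hat F_\star$ the minima of $F$ and $\hat F$ on $\mathcal C$. We work under the following normalized assumptions.

**Assumption 1.** Each $f(s,\cdot)$ is convex, differentiable and $1$-Lipschitz on $\mathsf X$, with a $1$-Lipschitz gradient. Each $f(\cdot,x)$ is integrable.

**Assumption 2.** The set $\mathcal C$ is closed, convex, contains $x_0$ and has diameter at most $1$.

The indices are independent of the sample. They are drawn either *with replacement* (i.i.d. uniform) or *by passes* (any concatenation of permutations, fixed or random). The momentum is written

$$\beta_k=\frac{t_{k-1}-1}{t_k},\qquad t_k=t_0+\kappa k,$$

and belongs to one of two families.

- *Constant momentum* $\beta\in[0,1)$: $t_0=1/(1-\beta)$ and $\kappa=0$.
- *FISTA* with parameter $r\ge3$: $t_0=1$ and $\kappa=1/(r-1)$.

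For a horizon $n$, the effective step size is $\eta=\gamma t_n$, and $\bar x_n$ is the average of the $x_k$ over $n/2<k\le n$. The lower bounds need one more assumption, in which $\underline\beta\in(1/3,1)$ is fixed.

**Assumption 3.** We have $\beta_k\ge\underline\beta$ for all $k\ge m/2$, and $t_n\le n$.

It holds for a constant momentum in $[\underline\beta,1-1/n]$. For $n\ge m\ge6$, it holds for FISTA with $r\le m/2$ and $\underline\beta=2/5$.

**Theorem 1.** There are $c>0$ and $m_\star$, depending only on $\underline\beta$, with the following property. Let $m\ge m_\star$ and $\gamma\in(0,1]$, and let Assumption 3 hold. Suppose that the sampling is by passes with $n\ge2m$, or with replacement with $n\ge3m\log m$. Then there is a problem satisfying Assumptions 1–2, where $\mathcal C$ is a polytope in dimension $\mathcal O(nm\log m)$, such that for both $\hat x=x_n$ and $\hat x=\bar x_n$,

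$$\mathbb EF(\hat x)-F_\star\ \ge\ c\min\Big\{1,\frac1{\eta n}+\eta^2n\Big\}\ \ge\ c\,n^{-1/3}.\tag{5}$$

For FISTA with fixed $r$ and $\gamma\propto n^{-3/2}$, the term $\eta^2n$ is of constant order. The same is true for a constant momentum and $\gamma\propto n^{-1/2}$.

**Theorem 2.** Let Assumptions 1–2 hold, with $\gamma\le1/2$ and sampling with replacement. Consider a constant momentum, or FISTA with $r\ge4$. Then, for a universal constant $C$ and $\sigma=1$,

$$\mathbb EF(\bar x_n)-F_\star\le C\Big(\frac1{\eta n}+\frac{\eta n}m+\sigma^2\eta^2n+\gamma t_0^2+\kappa\Big).\tag{6}$$

If the stochastic gradient in (3) is replaced by $\nabla\hat F(y_k)$, then (6) holds with $\sigma=0$.

Suppose that $3m\log m\le n\le m^{3/2}$, and that either $\underline\beta\le\beta\le1-n^{-1/3}$ or $n^{1/3}\le r\le m/2$. Then $\kappa\le2n^{-1/3}$, and both $\eta n/m$ and $\gamma t_0^2$ are at most

$$\eta n^{1/3}=(\eta n)^{-1/3}(\eta^2n)^{2/3}\le\frac1{\eta n}+\eta^2n.$$

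The excess risk never exceeds $1$. Hence (5) and (6) match, and the worst-case excess risk of $\bar x_n$ is of order (4) for every $\gamma\le1/2$.

The last result identifies the causes of the term $\eta^2n$.

**Theorem 3.** Consider a constant momentum $\beta$ and $n\ge m$ draws with replacement, under Assumption 1. Suppose that one of the following holds.

(a) *Small momentum.* Assumption 2 holds and $\beta<1/3$.

(b) *No projection.* We have $\mathcal C=\mathsf X$, and $F$ has a minimizer within distance $1$ of $x_0$.

(c) *Momentum outside the projection.* Assumption 2 holds, and (2)–(3) is replaced by

$$p_0=0,\qquad p_{k+1}=\beta p_k+\nabla f(\xi_{I_{k+1}},x_k),\qquad x_{k+1}=\Pi_{\mathcal C}(x_k-\gamma p_{k+1}).$$

Then there are $\gamma_\beta,C_\beta>0$, depending only on $\beta$, such that for $\gamma\le\gamma_\beta$,

$$\mathbb EF(\bar x_n)-F_\star\le C_\beta\Big(\frac1{\gamma n}+\frac{\gamma n}m\Big).\tag{7}$$

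By theorem 2, the bound (7) also holds for the full-batch algorithm. With $\gamma\propto\sqrt m/n$, it gives the minimax rate $m^{-1/2}$ [19].

## 3. DERIVATION OF THE BOUNDS

This section proves theorems 1–3 from three lemmas, whose proofs are in the appendix. We write $v_k=x_k-x_{k-1}$. The constants $c,C$ may change from line to line.

### 3.1. Lower bound

An example is a pair $s=(i,\omega)$, uniform on $\{1,\dots,m^2\}\times\{-1,1\}$. We call $i$ its *label* and $\omega$ its *sign*. A *history* is a sequence of at most $n$ examples $s_k=(i_k,\omega_k)$ which contains at most $m$ labels, each with a single sign. We set $\omega_k=-1$ for $k\le0$.

Given an integer $T$, a time $k$ is a *start* if $\omega_k=1$ and the preceding $T-1$ signs equal $-1$. Given $m_0$, the *trigger time* $k_\star$ is the first start at which at least $m_0$ labels have appeared. The set of labels seen at that time is denoted $S$.

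To every set $S$ of at most $m$ labels, attach a unit vector $\bar w_S$, with $|\langle\bar w_S,\bar w_{S'}\rangle|\le1/2$ for $S\ne S'$. Random sign vectors and Hoeffding's inequality provide such a family in dimension $\mathcal O(m\log m)$. The *codewords* $w_S=(1,\bar w_S)/\sqrt2\in\mathbb R^D$ have unit norm and nonnegative inner products. Testing against the vector $(-1/2,\bar w_S)$ shows that

$$\operatorname{dist}\big(w_S,\operatorname{cone}\{w_{S'}:S'\ne S\}\big)\ge1/\sqrt{10}.\tag{8}$$

Finally, let $\Gamma_{k,j}=\sum_{l=k}^j\beta_k\cdots\beta_{l-1}$, where an empty product equals $1$. This is the position at time $j$ of a coordinate that jumps from $0$ to $1$ at time $k$ and then moves by inertia. Since $t_{k-1}=1+\beta_kt_k$, we have $\Gamma_{k,j}\le t_{k-1}$. Moreover, $1-\beta_l=(1+\kappa)/t_l\le3/t_n$ for $l\ge n/2$. Keeping the first $\lfloor t_n/8\rfloor+1$ terms and using $t_n\le n$, we get

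$$\Gamma_{k,j}\ge t_n/16\qquad\text{for }n/2<k\le3n/4,\quad j\ge7n/8.\tag{9}$$

**Lemma 4.** There are an integer $T$ and $\delta,\rho_\star\in(0,1]$, depending only on $\underline\beta$, with the following property. Let Assumption 3 hold, with $m/2\le m_0\le m\le n$ and $0<\rho\le\rho_\star$. Then, in dimension $\mathcal O(nm\log m)$, there are a polytope $\mathcal P$ of diameter at most $C(1+\rho t_n\sqrt n)$, vectors $\phi(s)$ of norm at most $2$, and a maximizer $X_0=X_{-1}$ of $\langle\mathbb E\phi(\xi),\cdot\rangle$ on $\mathcal P$. Among the coordinates are blocks $W^1,\dots,W^n\in\mathbb R^D$. For every history, the sequence

$$X_k=\Pi_{\mathcal P}\big(X_{k-1}+\beta_{k-1}(X_{k-1}-X_{k-2})+\phi(s_k)\big)\tag{10}$$

has the two following properties.

(i) The blocks vanish up to time $k_\star$ included. Afterwards, each block is a nonnegative and nondecreasing multiple of $w_S$.

(ii) To every start $k\ge k_\star$, with at most $J=\mathcal O(\log n)$ exceptions, corresponds its own block, equal to $\delta\rho\,\Gamma_{k+T-1,j}\,w_S$ at all times $j\ge k+T-1$.

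The proof is given in appendix 5.1. Apply the lemma with $m_0=m$ and $\rho=\rho_\star\min\{1,1/(\eta\sqrt n)\}$. Add a scalar coordinate $\tau$, take $\mathcal C=\gamma\mathcal P\times[0,1]$, and start at $(\gamma X_0,0)$. Let $\mathcal N_i=\operatorname{cone}\{w_S:i\in S\}$ and $\lambda=\min\{1,1/(2\eta n)\}$. For $s=(i,\omega)$, define

$$f(s,(x,\tau))=-\langle\phi(s),x\rangle-\lambda\tau+h\Big(\operatorname{dist}\big((W^1(x),\dots,W^n(x)),\mathcal N_i^{\,n}\big)\Big).\tag{11}$$

Here $h(a)=a^2/2$ for $a\le1$ and $h(a)=a-1/2$ otherwise. The last term is the Moreau envelope of a distance function, so it is convex and $1$-Lipschitz, with a $1$-Lipschitz gradient.

The diameter of $\mathcal C$ and the Lipschitz constant of $f$ are bounded by constants. Replacing $f(s,\cdot)$ by $a^2f(s,\cdot/a)$ and $\mathcal C$ by $a\mathcal C$ multiplies these two quantities and the iterates by $a$, and the risk by $a^2$. A small constant $a$ thus enforces Assumptions 1–2, and it is enough to study (11).

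On every run, $\tau_k\le\lambda\eta n\le1/2$, so the second term of (11) contributes at least $\lambda/2$ to the excess risk. The point $(\gamma X_0,1)$ minimizes the expectation of each of the three terms, so the other two contributions are nonnegative.

The labels of the sample are distinct with probability at least $1/2$, independently of the signs and of the indices. We work on this event. The examples drawn then form a history, and $S$ is the set of labels of the sample. By (i), every block of an extrapolated point is a nonnegative multiple of $w_S$. The last term of (11) therefore has zero gradient there for each training example. By induction, the first component of the iterate is $\gamma X_k$.

Let $V$ be the number of starts in $(n/2,3n/4-T]$ if all $m$ indices have been drawn by time $n/2$, and let $V=0$ otherwise. Given the indices, a time $k$ is a start with probability $2^{-T}$ whenever $I_{k-T+1},\dots,I_k$ are distinct. With passes, all indices are drawn by time $n/2$, and distinctness fails for at most $T(n/m+1)$ values of $k$. With replacement, these two conditions fail with probability at most $2m^{-1/2}+T^2/m$ for each $k$. In both cases $\mathbb EV\ge2^{-T}n/8$ for large $m$, and so

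$$\mathbb E(V-J)_+\ge cn.\tag{12}$$

By (ii) and (9), at least $(V-J)_+$ blocks are multiples of $w_S$ of norm at least $\delta\rho\eta/16$ at all times in $[7n/8,n]$. In $\hat x$, their norm is at least $\delta\rho\eta/128$. By (8), and since $\rho^2\eta^2n\le1$, the last term of (11) at $\hat x$ is at least

$$c\rho^2\eta^2(V-J)_+\tag{13}$$

for every label $i\notin S$. These labels have probability $1-1/m$. The expected excess risk is therefore at least $\lambda/2+c\min\{1,\eta^2n\}$, which proves theorem 1. ∎

### 3.2. Upper bounds

Let $z_0=x_0$ and $z_k=x_k+(t_{k-1}-1)v_k$. Denote by $\mathbb E_k$ the expectation given the sample and $I_1,\dots,I_k$. The next lemma is the Lyapunov inequality of [1, 3], with an arbitrary comparison point.

**Lemma 5.** Let Assumption 1 hold, with $\gamma\le1/2$ and the gradients of theorem 2. For every $u\in\mathcal C$ determined by the sample and $I_1,\dots,I_k$,

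$$\begin{aligned}\mathbb E_k\|z_{k+1}-u\|^2+2\gamma t_k\big(\hat F(x_k)-\hat F(u)\big)\le{}&\|z_k-u\|^2+2\gamma^2t_k^2\sigma^2\\&+2\gamma t_k^2\,\mathbb E_k\big(\hat F(x_k)-\hat F(x_{k+1})\big).\end{aligned}\tag{14}$$

The proof is given in appendix 5.2. We use it to show that the iterates stay near a stable sequence. Set $\Theta=\sigma^2\eta^2n+\gamma t_0^2+\kappa$. We may assume $\Theta\le1$, since (6) is trivial otherwise. Up to (19), the sample is fixed.

Let $h_k=\mathbb E\hat F(x_k)-\hat F_\star\in[0,1]$. Since $t_k^2-t_{k-1}^2\le2\kappa t_k$, summation by parts gives

$$\Sigma_j:=\sum_{k<j}2\gamma t_k^2(h_k-h_{k+1})\le2\gamma t_0^2+4\kappa\sum_{k<j}\gamma t_kh_k.$$

Sum (14) over $k\le n$, with $u$ a minimizer of $\hat F$. As $\kappa\le1/3$, we get $\sum_{k\le n}\gamma t_kh_k\le C$. Consequently,

$$\mathbb E\hat F(\bar x_n)-\hat F_\star\le\frac C{\eta n},\qquad\Sigma_j\le C\Theta\quad(j\le n).\tag{15}$$

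Next take $u=x_k$ in (14). Since $z_{k+1}-x_k=t_kv_{k+1}$, summing yields

$$\mathbb E\|z_j-x_j\|^2+\sum_{k=1}^j(2t_{k-1}-1)\,\mathbb E\|v_k\|^2\le C\Theta.\tag{16}$$

Let $u_0=x_0$, and let $u_{k+1}$ minimize $2\gamma t_k\hat F+\|\cdot-u_k\|^2$ on $\mathcal C$. For all $w\in\mathcal C$,

$$2\gamma t_k\big(\hat F(u_{k+1})-\hat F(w)\big)\le\|u_k-w\|^2-\|u_{k+1}-w\|^2-\|u_{k+1}-u_k\|^2.\tag{17}$$

Choosing for $w$ a minimizer gives $\sum_k2\gamma t_k(\hat F(u_{k+1})-\hat F_\star)\le1$. Choosing $w=u_k$, summing by parts and using $t_k\le2t_{k-1}$ then gives

$$\sum_kt_k\|u_{k+1}-u_k\|^2\le\gamma t_0^2+2\kappa.\tag{18}$$

Finally, choose $w=x_k$ and bound the cross term $2\langle z_k-x_k,u_k-u_{k+1}\rangle$ by Young's inequality:

$$\|z_k-u_{k+1}\|^2\le\|z_k-u_k\|^2+2\gamma t_k\big(\hat F(x_k)-\hat F(u_{k+1})\big)+t_{k-1}\|v_k\|^2+t_k\|u_{k+1}-u_k\|^2.$$

Add (14) with $u=u_{k+1}$ and sum. By (15), (16) and (18), we have $\mathbb E\|z_j-u_j\|^2\le C\Theta$ for $j\le n$. Using (16) again, the average $\bar u$ of the $u_k$ over $n/2<k\le n$ satisfies

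$$\mathbb E\|\bar x_n-\bar u\|^2\le C\Theta.\tag{19}$$

Now let the sample be random. A superscript $(i)$ means that $\xi_i$ has been replaced by an independent copy. With $\mathcal D=F-\hat F$, any output $x$ satisfies [4]

$$\mathbb E\mathcal D(x)=\frac1m\sum_i\mathbb E\big(f(\xi_i,x^{(i)})-f(\xi_i,x)\big)\le\max_i\mathbb E\|x^{(i)}-x\|.\tag{20}$$

Replacing one example changes $\nabla\hat F$ by at most $2/m$, and resolvents are nonexpansive. Hence $\|\bar u^{(i)}-\bar u\|\le2\eta n/m$, and $\mathbb E\mathcal D(\bar u)\le2\eta n/m$.

The maps $\zeta_i=\nabla F-\nabla f(\xi_i,\cdot)$ are bounded by $2$ and $2$-Lipschitz. For $i\ne j$ we have $\mathbb E\langle\zeta_i(\bar u^{(i)}),\zeta_j(\bar u^{(i)})\rangle=0$. It follows that $\mathbb E\|\nabla\mathcal D(\bar u)\|^2\le4/m+16\eta n/m$. By smoothness of $F$ and convexity of $\hat F$,

$$\mathcal D(\bar x_n)\le\mathcal D(\bar u)+\tfrac12\|\nabla\mathcal D(\bar u)\|^2+\|\bar x_n-\bar u\|^2.$$

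Combine this with (15), (19) and $\mathbb E\hat F_\star\le F_\star$. Since $1/m\le1/(\eta n)+\eta n/m$, theorem 2 follows. ∎

**Lemma 6.** In each case of theorem 3, if $\gamma\le\gamma_\beta$, then $\mathbb E\|x_k^{(i)}-x_k\|\le C_\beta\gamma n/m$ for all $i$ and all $k\le n+1$.

The proof is given in appendix 5.3. Together with (20), it yields

$$0\le\mathbb EF(x_k)-F_\star\le\mathbb E\hat F(x_k)-F_\star+C_\beta\gamma n/m.\tag{21}$$

Let $x_\star$ be a minimizer of $F$ within distance $1$ of $x_0$, and let $t=1/(1-\beta)$. We claim that, for some weights $a_k\in[1,t]$,

$$\gamma\sum_{k\le n}a_k\big(\mathbb E\hat F(x_k)-F_\star\big)\le C_\beta(1+\gamma^2n).\tag{22}$$

In cases (a) and (b), sum (14) with $u=x_\star$, and bound $\mathbb E\hat F(x_{n+1})$ from below by (21). In case (c), we have $\|p_k\|\le t$ and $\|x_k-x_j\|\le\gamma t|k-j|$. With $g_j=\nabla f(\xi_{I_{j+1}},x_j)$, this gives

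$$\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-2\gamma\sum_{j\le k}\beta^{k-j}\langle g_j,x_j-x_\star\rangle+C_\beta\gamma^2,$$

and (22) follows by convexity and summation.

Insert (21) in (22), drop the terms $k\le n/2$, and apply Jensen's inequality. Since $\gamma\le\gamma n/m$, theorem 3 follows. ∎

## 4. BEHAVIOR IN THE FIRST PASS

### 4.1. Training error

During the first pass the examples are fresh, so [1] gives the test error $\mathcal O(m^{-1/2})$ for FISTA with fixed $r$ and $\gamma\propto m^{-3/2}$. After $m$ draws with replacement, the same result gives the training error $\mathcal O(m^{-1/2})$. Without momentum, this training error is also attained by one shuffled pass [18]. With momentum above $1/3$, it is not.

**Theorem 7.** Let $n=m\ge m_\star$ and $\gamma\in(0,1]$, let Assumption 3 hold, and suppose that the algorithm makes one pass. There is a problem satisfying Assumptions 1–2 such that, for both $\hat x=x_m$ and $\hat x=\bar x_m$,

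$$\mathbb E\big(\hat F(\hat x)-\hat F_\star\big)\ge c\min\Big\{1,\frac1{\eta m}+\eta^2m\Big\}\ge c\,m^{-1/3}.$$

The constants $c>0$ and $m_\star$ depend only on $\underline\beta$.

*Proof.* Repeat the construction of section 3.1 with $m_0=\lceil m/2\rceil$ and $\mathcal N_i=\operatorname{cone}\{w_S:i\notin S\}$. When the labels are distinct, those drawn after $k_\star$ are outside $S$. The last term of (11) thus has zero gradient along the run, and the iterates again follow (10).

Let $V$ be the number of starts in $(m/2,3m/4-T]$. All of them are at least $k_\star$, and (12) holds. The bound (13) now applies to the labels in $S$, which make up at least half of the sample.

Compare $\hat x$ with $(\gamma X_0,1)$. The empirical mean of $\phi$ is within $2m^{-1/2}$ of its expectation on average, so the first term of (11) contributes at least $-Cm^{-1/2}$. The expected training error is therefore at least $\lambda/2+c\min\{1,\eta^2m\}-Cm^{-1/2}$. The last term is negligible for large $m$. ∎

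### 4.2. Scope of the results

The lower bounds are worst-case statements. The polytope depends on $m$, $n$, the step size and the momentum, and it is the hull of exponentially many points. We do not know whether the effect occurs for a ball, a box or an $\ell_1$ penalty. The upper bounds for stochastic gradients are proved for sampling with replacement only. The boundary case $\beta=1/3$ is left open.

## 5. APPENDIX

### 5.1. Proof of lemma 4

We prescribe a state $X_k$ for every history and let $\mathcal P$ be the convex hull of all these states, in the spirit of convex interpolation [17]. The *reaction* at $X_k$ is

$$R_k=X_{k-1}+\beta_{k-1}(X_{k-1}-X_{k-2})+\phi(s_k)-X_k.$$

The recursion (10) holds as soon as

$$\langle R,X'-X\rangle\le0\tag{23}$$

for every state $X$ with reaction $R$, and every state $X'$ of any history at any time.

The state has three parts, $X=(U,A,B)$, and $\phi(i,\omega)=(\omega b_0,\ \varepsilon(e_0+\omega e_i),\ 0)$. The part $U$ stores the last signs and $A$ records the labels seen. The part $B$ amplifies a tiny copy of $w_S$ and deposits it in the blocks. The first two parts satisfy (23) with a margin, which absorbs the violations made by the third.

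**Step 1: the last signs.** Let $T$ be fixed as in step 4. Choose $b_0,\dots,b_{2T}$ with

$$\|b_l\|^2=\theta^{4l},\qquad\langle b_j,b_l\rangle=2^j\theta^{4l-1}\quad(j<l).$$

Such vectors exist for small $\theta>0$, because the normalized off-diagonal entries $2^j\theta^{2(l-j)-1}$ tend to zero. Write $\omega^{(l)}=\omega_{k+1-l}$ and set $U_k=\sum_{l=1}^{2T}\omega^{(l)}b_l$. The reaction is

$$R^U=\sum_{j=0}^{2T}a_j\omega^{(j+1)}b_j-\sum_{j=1}^{2T}\omega^{(j)}b_j,\qquad a_j\in\{1,1+2\beta_{k-1}\}\subset[1,3].$$

For $1\le l\le2T$, this gives

$$\theta^{1-4l}\langle R^U,b_l\rangle=a_{l-1}2^{l-1}\omega^{(l)}+\sum_{j=1}^{l-1}(a_{j-1}-2)2^{j-1}\omega^{(j)}+\mathcal O(\theta).$$

The sum has absolute value at most $2^{l-1}-1$. For small $\theta$, we thus have $\omega^{(l)}\langle R^U,b_l\rangle\ge\alpha$ for all $l$, where $\alpha>0$ depends only on $T$. Hence $\langle R^U,U'-U\rangle\le0$ always, and

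$$\langle R^U,U'-U\rangle\le-2\alpha\quad\text{if the last }2T\text{ signs of the two histories differ.}\tag{24}$$

**Step 2: the labels.** Let $e_0,\dots,e_{m^2}$ be orthonormal and $\varepsilon=1/(8n^5)$. Set $A_{-1}=A_0=e_0$, and let $A_k$ be the projection onto the unit ball of

$$\tilde A_k=A_{k-1}+\beta_{k-1}(A_{k-1}-A_{k-2})+\varepsilon(e_0+\omega_ke_{i_k}).$$

By nonexpansiveness, $\|A_k-A_{k-1}\|\le\|\tilde A_k-A_{k-1}\|\le2\varepsilon k$, so $\|A_k-e_0\|\le2\varepsilon n^2$. If $\|A_{k-1}\|=1$, then $\langle A_{k-1}-A_{k-2},A_{k-1}\rangle\ge0$, and therefore $\langle\tilde A_k,A_{k-1}\rangle\ge1+\varepsilon/2$. By induction, every $A_k$ is a unit vector, with reaction $\nu_kA_k$ where $\varepsilon/2\le\nu_k\le2\varepsilon n$.

The coordinate of an unseen label is zero. For a seen label $i$,

$$\langle A_k,e_i\rangle=\sum_{j\le k}\Gamma_{j,k}\big(\varepsilon\omega_j\mathbf 1_{i_j=i}-\nu_j\langle A_j,e_i\rangle\big),\qquad1\le\Gamma_{j,k}\le n.$$

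The terms carrying the indicator share one sign, so their sum is at least $\varepsilon$ in absolute value. The others contribute at most $n^2\cdot2\varepsilon n\cdot2\varepsilon n^2=\varepsilon/2$. Hence $|\langle A_k,e_i\rangle|\ge\varepsilon/2$. The quantity $\langle R^A,A'-A\rangle=-\frac\nu2\|A'-A\|^2$ is always nonpositive, and

$$\langle R^A,A'-A\rangle\le-\varepsilon^3/16\quad\text{if the two histories have different label sets.}\tag{25}$$

**Step 3: an amplifying path.** Identify the plane with $\mathbb C$. We claim that there are $N$ and $\delta\in(0,1]$, depending only on $\underline\beta$, and for each gain $g\in\{1,2\}$ a path

$$P_{-1}=P_0=1,\quad P_1,\ \dots,\quad P_{N-1}=P_N=g\,\mathrm i,$$

with the following property. For every $\beta\in[\underline\beta,1]$, the reactions $Q_l=P_{l-1}+\beta(P_{l-1}-P_{l-2})-P_l$ satisfy

$$\langle Q_l,P_l\rangle\ge0\quad(1\le l\le N),\qquad\langle Q_N,P_N\rangle\ge\delta^2.\tag{26}$$

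Since $\underline\beta>1/3$, there is an angle $\vartheta=\pi/(2d)$, with $d\ge3$ an integer, such that $a=\cos\vartheta$ satisfies $\underline\beta(1+2a)>1$. The function

$$\psi(q)=(1+\underline\beta)a-\underline\beta\cos(2\vartheta)/q$$

is increasing, concave and bounded above on $(0,\infty)$. Moreover,

$$\psi(a)-a=\underline\beta(1-a^2)/a>0,\qquad\psi(1)-1=(1-a)\big(\underline\beta(1+2a)-1\big)>0.$$

So the sequence $q_1=a$, $q_{l+1}=\psi(q_l)$ increases to a limit larger than $1$.

Consider the spiral $Z_{-1}=Z_0=1$, $Z_l=q_le^{\mathrm i\vartheta}Z_{l-1}$. The inner product of its reaction with $Z_l$ is zero for $l=1$. For $l\ge2$ it equals

$$|Z_l||Z_{l-1}|(\beta-\underline\beta)\big(a-\cos(2\vartheta)/q_{l-1}\big)\ge0.$$

As $|Z_l|\to\infty$, we can pick $M\equiv d\pmod{4d}$ with $|Z_M|\ge2$, and stop the spiral by redefining $Z_{M+1}=Z_M$. The inner product at this last step is $\beta|Z_M||Z_{M-1}|(q_M-a)>0$.

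To adjust the gain, choose $\chi$ with $\cos^2\chi=g/|Z_M|$, and set

$$P_1=P_2=e^{\mathrm i\chi}\cos\chi,\qquad P_3=P_4=\cos^2\chi,\qquad P_{4+l}=Z_l\cos^2\chi.$$

The first four inner products vanish. This proves the claim with $N=M+5$.

**Step 4: the part $B$.** Let $T=2N+2$. Two starts are at least $T$ apart. A time $k$ has *phase* $p\in\{1,\dots,T\}$ if $k-p+1$ is a start, and phase $0$ if there is no such $p$. The phase is a function of the last $2T$ signs.

Choose $J=\mathcal O(\log n)$ with $5\cdot4^{1-J}\le\varepsilon^3/16$, and set $\rho_j=\rho\,2^{-(J-j)_+}$. The part $B$ consists of *keys* $K^1,\dots,K^{n+1}\in\mathbb R^D$, the blocks $W^j$, and a scalar *lock* $\ell$. All of them vanish before $k_\star$. They then evolve as follows.

- At time $k_\star$, the key $K^1$ jumps to $\rho_1w_S$ and the lock jumps to $2\rho_1$.
- After each start $k\ge k_\star$, the phases $3,\dots,N+2$ perform one *move*, and the phases $N+3,\dots,T$ perform another. The moves are numbered $j=1,2,\dots$ in order.
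- At step $l$ of move $j$, we set $(K^j,K^{j+1})=\rho_j(\operatorname{Re}P_l\,w_S,\ \operatorname{Im}P_l\,w_S)$, using the path of gain $\rho_{j+1}/\rho_j$. At step $N$, the block $W^j$ also jumps to $\delta\rho_jw_S$.
- The keys are otherwise constant. After their jumps, the lock and the blocks move by inertia, with zero reaction.

Each move takes the only nonzero key from rest to rest. Properties (i) and (ii) hold by construction, and the bound on the diameter follows from $\Gamma_{k,j}\le t_n$. Moreover, $\langle\mathbb E\phi(\xi),X\rangle=\varepsilon\langle e_0,A\rangle$ is maximal at $X_0$.

The reaction $R^B$ is nonzero in three cases only.

1. At time $k_\star$, it is $-\rho_1w_S$ on $K^1$ and $-2\rho_1$ on $\ell$.
2. At time $k_\star+1$, it is $\beta_{k_\star}\rho_1w_S$ on $K^1$.
3. At step $l$ of move $j$, it is $\rho_j(\operatorname{Re}Q_l\,w_S,\operatorname{Im}Q_l\,w_S)$ on $(K^j,K^{j+1})$, together with $-\delta\rho_jw_S$ on $W^j$ if $l=N$.

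Since $k_\star\ge m/2$, every momentum used after $k_\star$ is at least $\underline\beta$.

**Step 5: proof of (23).** The keys and their reactions have norm at most $C\rho$. The reaction on a block or on the lock occurs only at its jump, and has a nonpositive inner product with every possible value of that coordinate. Thus $\langle R^B,B'-B\rangle\le C\rho^2$ in all cases. Choose $\rho_\star$ with $C\rho_\star^2\le2\alpha$. If $X$ and $X'$ have different phases, (23) now follows from (24).

Suppose that they have the same phase. We treat the three cases in turn.

*Case 1.* Here $\langle R^B,B\rangle=-5\rho_1^2$ and $\langle R^B,B'\rangle\le0$. If the label sets differ, (23) follows from (25) and the choice of $J$. If they agree, the second history has been triggered too. Either this happens at its current time, and then $B'=B$, or it happened at an earlier start. In the latter case $\ell'\ge2\rho_1(1+\underline\beta)$, so

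$$\langle R^B,B'\rangle\le-4(1+\underline\beta)\rho_1^2<-5\rho_1^2.$$

*Case 2.* The first key of $B'$ is $0$ or $\rho_1w_{S'}$, so $\langle R^B,B'-B\rangle\le0$.

*Case 3.* By (26),

$$\langle R^B,B\rangle=\rho_j^2\big(\langle Q_l,P_l\rangle-\delta^2\mathbf 1_{l=N}\big)\ge0.$$

This is enough if $B'=0$. Otherwise, $B'$ is at step $l$ of a move $j'$ with the same parity as $j$. If $j'=j$, then $\langle R^B,B'\rangle=\langle w_S,w_{S'}\rangle\langle R^B,B\rangle\le\langle R^B,B\rangle$. If $j'\ne j$, the keys $j$ and $j+1$ of $B'$ vanish, so $\langle R^B,B'\rangle\le0$.

This establishes (23) and completes the proof of lemma 4. ∎

### 5.2. Proof of lemma 5

Let $g$ be the gradient used in (3), and $e=g-\nabla\hat F(y_k)$. Then $\mathbb E_ke=0$ and $\mathbb E_k\|e\|^2\le\sigma^2$. For $w\in\mathcal C$, smoothness and convexity, the projection inequality, and Young's inequality give respectively

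$$\hat F(x_{k+1})-\hat F(w)\le\langle g-e,x_{k+1}-w\rangle+\tfrac12\|x_{k+1}-y_k\|^2,$$
$$2\gamma\langle g,x_{k+1}-w\rangle\le\|y_k-w\|^2-\|x_{k+1}-w\|^2-\|x_{k+1}-y_k\|^2,$$
$$-2\gamma\langle e,x_{k+1}-y_k\rangle\le2\gamma^2\|e\|^2+\tfrac12\|x_{k+1}-y_k\|^2.$$

Take $w=(1-1/t_k)x_k+u/t_k$. Since $\gamma\le1/2$ and $\mathbb E_k\langle e,y_k-w\rangle=0$,

$$\mathbb E_k\Big(2\gamma\big(\hat F(x_{k+1})-\hat F(w)\big)+\|x_{k+1}-w\|^2\Big)\le\|y_k-w\|^2+2\gamma^2\sigma^2.$$

We have $t_k(x_{k+1}-w)=z_{k+1}-u$ and $t_k(y_k-w)=z_k-u$. Multiplying by $t_k^2$ and bounding $\hat F(w)$ by convexity gives (14). ∎

### 5.3. Proof of lemma 6

Run the algorithm on the two samples with the same indices. The symbol $\Delta$ denotes the difference between the two runs, and $g_k$ is the gradient used at step $k$. Call a step $k\le n$ *special* if $I_{k+1}=i$. The number $n_i$ of special steps has mean $(n+1)/m$. It is therefore enough to prove that $\Lambda=\max_{k\le n+1}\|\Delta x_k\|$ is at most $C_\beta\gamma n_i$.

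We always have $\|\Delta g_k\|\le2$. At a step which is not special, cocoercivity gives $\langle\Delta g_k,\Delta y_k\rangle\ge\|\Delta g_k\|^2$, with $x_k$ in place of $y_k$ in case (c). Let $t=1/(1-\beta)$, and assume $\gamma\le1/2$.

*Case (a).* Firm nonexpansiveness of the projection gives

$$\begin{aligned}2\langle\Delta v_{k+1}-\beta\Delta v_k,\Delta x_{k+1}\rangle&\le-2\gamma\langle\Delta g_k,\Delta x_{k+1}\rangle\\&\le\tfrac\gamma2\|\Delta v_{k+1}-\beta\Delta v_k\|^2+4\gamma\Lambda\mathbf 1_{k\text{ special}}.\end{aligned}$$

As in [7], with $\varphi_k=\|\Delta x_k\|^2$, the left hand side equals

$$\varphi_{k+1}-\varphi_k+\|\Delta v_{k+1}\|^2-\beta\big(\varphi_k-\varphi_{k-1}+\|\Delta v_k\|^2+2\langle\Delta v_k,\Delta v_{k+1}\rangle\big).$$

Summing over $k<j$ and using $(1+\beta)^2\le2$, we get

$$\varphi_j-\beta\varphi_{j-1}+(1-3\beta-\gamma)\sum_{k\le j}\|\Delta v_k\|^2\le4\gamma\Lambda n_i.$$

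For $\gamma\le1-3\beta$, this gives $\Lambda\le6\gamma n_i$.

*Case (b).* Here $\Delta z_{k+1}=\Delta z_k-\eta\Delta g_k$ and $\Delta z_k=\Delta y_k+(t-1-\beta)\Delta v_k$. The recursion $\Delta v_{k+1}=\beta\Delta v_k-\gamma\Delta g_k$ gives $\sum_{k<j}\|\Delta v_k\|^2\le\eta^2\sum_{k<j}\|\Delta g_k\|^2$. Therefore

$$\|\Delta z_j\|^2\le\sum_{k<j}\big(-2\eta\langle\Delta g_k,\Delta y_k\rangle+3\eta^2t\|\Delta g_k\|^2\big).$$

If $\gamma t^2\le2/3$, only the special steps can contribute positively. The points $x_k$ and $y_k$ are convex combinations of $z_0,\dots,z_k$ with deterministic weights. So $\Lambda'=\max_{j\le n+1}\|\Delta z_j\|$ satisfies $\Lambda'^2\le n_i(4\eta\Lambda'+12\eta^2t)$. As $n_i$ is an integer, $\Lambda\le\Lambda'\le8\sqrt t\,\eta n_i$.

*Case (c).* Firm nonexpansiveness gives $\langle\Delta v_{k+1}+\gamma\Delta p_{k+1},\Delta x_{k+1}\rangle\le0$. Summing over $k<j$,

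$$\varphi_j+\sum_{k\le j}\|\Delta v_k\|^2\le-2\gamma\sum_{l\le k<j}\beta^{k-l}\big\langle\Delta g_l,\ \Delta x_l+\Delta v_{l+1}+\dots+\Delta v_{k+1}\big\rangle.$$

In the double sum, the coefficient $a_l$ of $\langle\Delta g_l,\Delta x_l\rangle$ lies in $[1,t]$, and that of $\langle\Delta g_l,\Delta v_{l+d}\rangle$ lies in $[0,t\beta^{d-1}]$. By the Cauchy–Schwarz and Young inequalities, the velocity terms on the right are at most $\sum_{k\le j}\|\Delta v_k\|^2+\gamma^2t^4\sum_{l<j}\|\Delta g_l\|^2$. Thus

$$\varphi_j\le\sum_{l<j}\big(-2\gamma a_l\langle\Delta g_l,\Delta x_l\rangle+\gamma^2t^4\|\Delta g_l\|^2\big).$$

For $\gamma t^4\le2$, we obtain $\Lambda^2\le n_i(4\gamma t\Lambda+4\gamma^2t^4)$, and so $\Lambda\le6t^2\gamma n_i$. This completes the proof of lemma 6. ∎
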